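# The path-coupling condition and systematic scan

Claude

*Autonomous unpublished manuscript*

## Abstract

We study systematic-scan Glauber dynamics on a finite spin system with $n$ sites. Dyer, Goldberg and Jerrum proved that $O(\log n)$ scans suffice for mixing when $\alpha'$, the total influence of a site, is bounded below 1. They asked whether it is enough to bound the path-coupling parameter $\alpha''$, the total influence of a site in a given context, which can be arbitrarily smaller.

We show that the answer is yes for heat-bath updates with two spins. If $\alpha''<1$, then after $t$ scans in any order the distance to equilibrium is at most $n(\alpha'')^t/(1-\alpha'')$. The threshold 1 is exact, and no assumption is made on degrees, marginal probabilities or monotonicity. For heat-bath updates with any number of spins, the same bound holds with $2\alpha''$ in place of $\alpha''$, provided $\alpha''<1/2$. For $1/2\le\alpha''<1$ we obtain a weaker bound, which depends on the smallest positive stationary probability. The heat-bath results hold from every feasible configuration, and the logarithmic bounds also hold from infeasible ones when the updates are limits of heat-bath updates for positive distributions.

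For unrestricted updates the answer is no. There are two-spin systems with $\alpha''$ arbitrarily small for which the scan, started at a suitable infeasible configuration, takes exponential time to mix.

## 1 Introduction

Let $[n]=\{1,\dots,n\}$ be a set of *sites*, let $C$ be a finite set of *spins*, and let $\pi$ be a probability distribution on the set $\Omega^+=C^n$ of *configurations*. A configuration is *feasible* if $\pi$ gives it positive probability.

Our notation follows Dyer, Goldberg and Jerrum [8]. Write $x\to^j c$ for the result of giving site $j$ the spin $c$ in $x$, and write $(x,y)\in S_j$ if $x$ and $y$ differ at most at $j$. The *update* at $j$ is a transition matrix $P^{[j]}$ that alters only site $j$ and preserves $\pi$. The law of the new spin is $\mu_j(x,c)=P^{[j]}(x,x\to^j c)$.

The random-update chain $\mathcal M$ and the systematic scan $\mathcal M_\to$ have transition matrices
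$$P=\frac1n\sum_{j=1}^nP^{[j]}\qquad\text{and}\qquad P_\to=P^{[1]}P^{[2]}\cdots P^{[n]}.$$
The numbering of the sites is arbitrary, so upper bounds for $\mathcal M_\to$ apply to every scan order. For $0<\varepsilon<1$, let $\tau_x(\mathcal M_\to,\varepsilon)$ be the least $t$ with $\mathrm{d_{TV}}(P_\to^t(x,\cdot),\pi)\le\varepsilon$, and let $\tau(\mathcal M_\to,\varepsilon)$ be its maximum over $x\in\Omega^+$.

The influence of site $i$ on site $j$ is
$$\rho_{i,j}=\max_{(x,y)\in S_i}\mathrm{d_{TV}}(\mu_j(x,\cdot),\mu_j(y,\cdot)).$$
The Dobrushin parameter $\alpha$ is the largest column sum of the matrix $\rho$, and the Dobrushin–Shlosman parameter $\alpha'$ is its largest row sum. The path-coupling parameter sums the influences before choosing the worst context:
$$\alpha''=\max_{i}\max_{(x,y)\in S_i}\sum_{j}\mathrm{d_{TV}}(\mu_j(x,\cdot),\mu_j(y,\cdot))\ \le\ \alpha'.$$

By the method of Bubley and Dyer [5], $\alpha''<1$ makes $\mathcal M$ rapidly mixing. For the scan, the main theorem of [8] assumes $\alpha'<1$ and concludes that
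$$\tau(\mathcal M_\to,\varepsilon)\le\frac{2}{1-\alpha'}\log\frac{4n^2}{(1-\alpha')\varepsilon}.\tag{1}$$
That paper leaves open whether a bound on $\alpha''$ would do instead. The difficulty is that the context changes during a scan. A disagreement at $i$ is seen by each site $j$ in a different configuration, so the influences that actually occur need not sum to at most $\alpha''$.

Later work has extended (1) in several ways.

- Hayes [11] replaced $\alpha'$ by the spectral norm of $\rho$, and Dyer, Goldberg and Jerrum [9] allowed any matrix norm. These conditions still choose the worst context separately for each pair of sites.
- Blanca and Zhang [4] treated heat-bath scans of spectrally independent monotone systems.
- Blanca and Rafid [3] proved $O(\log n)$ mixing of heat-bath scans from approximate tensorization of entropy. They assume connectivity under conditioning, marginals bounded away from zero, and that each update commutes with all but a bounded number of the others.
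- Gaitonde and Mossel [10] compared the spectral gaps of the two heat-bath chains in general. When $\alpha''<1$, their comparison gives mixing from feasible configurations in $O\big(n^2(1-\alpha'')^{-1}\log(1/(\varepsilon\pi_{\min}))\big)$ scans. Here $\pi_{\min}$ is the smallest positive value of $\pi$.

This last bound is the best that we know of in the literature for heat-bath scans under the sole assumption $\alpha''<1$.

Our positive results concern heat-bath updates. Since $\pi$ may have zeros, the term needs a definition. Let $\Omega\subseteq\Omega^+$ contain the feasible configurations and be closed under the updates. The updates are *heat-bath on $\Omega$* if there are strictly positive distributions $\pi_1,\pi_2,\dots$ on $\Omega^+$ such that
$$\mu_j(x,c)=\lim_{\ell\to\infty}\frac{\pi_\ell(x\to^jc)}{\sum_{c'}\pi_\ell(x\to^jc')}\qquad(x\in\Omega,\ j\in[n],\ c\in C).\tag{2}$$
There are two main cases.

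- Updates that resample from the conditional distributions of $\pi$ are heat-bath on the set of feasible configurations, however they behave elsewhere. To see this, take $\pi_\ell\propto\pi+1/\ell$.
- Suppose that $\pi$ is proportional to a product of non-negative factors, and that $\mu_j(x,\cdot)$ is always obtained by normalising the product of the factors that involve $j$. Adding $1/\ell$ to each factor shows that the updates are heat-bath on all of $\Omega^+$. This covers every positive $\pi$, the hard-core model, and proper colourings with more colours than the maximum degree.

Our main result is the following.

**Theorem 1** *Suppose that there are two spins, that the updates are heat-bath on $\Omega$, and that $\alpha''<1$. Then $\mathrm{d_{TV}}(P_\to^t(x,\cdot),\pi)\le n(\alpha'')^t/(1-\alpha'')$ for all $x\in\Omega$ and $t\ge 0$. In particular,*
$$\tau_x(\mathcal M_\to,\varepsilon)\le\left\lceil\frac1{1-\alpha''}\log\frac{n}{(1-\alpha'')\varepsilon}\right\rceil .$$

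For these dynamics, Theorem 1 improves both the hypothesis and the bound of (1). Section 2 gives systems with $\alpha''\le1/2$ for which every matrix norm of $\rho$ is arbitrarily large, as is the degree parameter of [3]. It also shows that the threshold 1 is exact and that the order $(1-\alpha'')^{-1}\log n$ is attained.

Theorem 1 follows from a statement that allows any number of spins, weights on the sites, and irregular update sequences. Fix weights $w_j\ge1$, and put $W=\sum_jw_j$. For $(x,y)\in S_i$ and $j\ne i$, let
$$D_j(x,y)=\sum_{c\ne x_j}|\mu_j(x,c)-\mu_j(y,c)|,$$
the total change in the probabilities of the moves available at $j$. This equals $\mathrm{d_{TV}}(\mu_j(x,\cdot),\mu_j(y,\cdot))$ when there are two spins, and it is always at most twice that distance. Define
$$\beta=\max_i\ \max_{(x,y)\in S_i\cap\Omega^2}\ \sum_{j\ne i}\frac{w_j}{w_i}D_j(x,y).$$
A *pass* is a fixed finite sequence of updates in which every site occurs.

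**Theorem 2** *Suppose that the updates are heat-bath on $\Omega$, that $\pi$ is the only stationary distribution of $\mathcal M$ on $\Omega$, and that $\beta<1$. Start from any distribution on $\Omega$ and apply $t$ passes, which need not be the same. The resulting distribution is within variation distance $W\beta^t/(1-\beta)$ of $\pi$.*

**Corollary 3** *For any number of spins, suppose that the updates are heat-bath on $\Omega$ and that $\alpha''<1/2$. Then, for $x\in\Omega$,*
$$\tau_x(\mathcal M_\to,\varepsilon)\le\left\lceil\frac1{1-2\alpha''}\log\frac{n}{(1-2\alpha'')\varepsilon}\right\rceil .$$

The proof does not couple two copies of the scan. It follows the distribution of one copy and measures how badly that distribution violates detailed balance at each site. An update at $i$ removes the violation at $i$ and creates at most $\beta$ times as much at the other sites. All of the new violation is created by the same step, so it is controlled by influences summed in a common context.

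Theorem 3 of [8] gives a spectral gap of $(1-\alpha')/2$ when the second eigenvalue is real. In our setting there is a bound on the whole spectrum, and a sharp variance bound.

**Theorem 4** *Under the hypotheses of Theorem 2, the restriction of $P_\to$ to $\Omega$ has 1 as a simple eigenvalue, and its other eigenvalues have modulus at most $\beta$. Moreover, $\mathrm{Var}_\pi(P_\to f)\le\beta^2\,\mathrm{Var}_\pi(f)$ for every real function $f$.*

These four results are proved in Section 3.

It is natural to ask whether the heat-bath assumption can simply be dropped, since (1) does not need it. Section 4 shows that it cannot. So, in the full generality in which it was posed, the question of [8] has a negative answer.

**Theorem 5** *For every $\eta>0$ there is a $c>0$ such that, for infinitely many $n$, some two-spin system on $n$ sites has $\alpha''\le\eta$ and $\tau(\mathcal M_\to,1/2)\ge e^{cn}$. The slow starting configurations in these systems are infeasible.*

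With three or more spins and $1/2\le\alpha''<1$, we do not obtain a logarithmic bound. In Section 5 we prove the following, which for fixed $\alpha''$ and $\varepsilon$ saves a factor of $n$ over the bound from [10].

**Theorem 6** *For any number of spins, suppose that the updates are heat-bath on the feasible configurations and that $\alpha''<1$. Then, for every feasible $x$,*
$$\tau_x(\mathcal M_\to,\varepsilon)\le\left\lceil\frac{32\,n\log(1/\pi_{\min})}{(1-\alpha'')^2}\right\rceil\lceil\log_2\varepsilon^{-1}\rceil .$$

Two questions remain open. One is whether $1/2$ can be raised to 1 in a logarithmic bound like that of Corollary 3. The other is whether a small $\alpha''$ gives $O(\log n)$ mixing for updates other than heat-bath when $\pi$ is strictly positive.

## 2 The scope of the condition

This section compares our hypothesis with the earlier ones and shows that Theorems 1 and 4 are tight.

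### 2.1 Example where only the path-coupling parameter is small

Let $C=\{0,1\}$, and let $x^j$ be $x$ with site $j$ flipped. A function $f$ has *sensitivity at most $\sigma$* if $\sum_j|f(x)-f(x^j)|\le\sigma$ for all $x$. Consider heat-bath updates for
$$\pi(x)\propto\exp\Big(\sum_ef_e(x)\Big),$$
where $f_e$ depends only on a set $e$ of sites and has sensitivity at most $\sigma$. Each site lies in at most $\Delta$ of the sets, but the sets may have any size.

**Observation 7** *Every such system has $\alpha''\le\Delta\sigma/2$. For every $\Delta$ and $K$ there is one with $\Delta\sigma=1$ in which the spectral radius of $\rho$ exceeds $K$, and some update fails to commute with more than $K$ others.*

Put $\partial_jf(x)=f(x\to^j1)-f(x\to^j0)$. The log-odds of spin 1 at $j$ are $\theta_j(x)=\sum_e\partial_jf_e(x)$. The logistic function has slope at most $1/4$, so
$$\sum_j|\mu_j(x,1)-\mu_j(x^i,1)|\le\frac14\sum_{e\ni i}\sum_j\big(|\partial_jf_e(x)|+|\partial_jf_e(x^i)|\big)\le\frac{\Delta\sigma}2.$$

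For the second claim, let one set $e$ consist of $d$ address sites and $2^d$ data sites, and let no other set contain two of these sites. The address spins name a data site $b(x)$. Take $f_e(x)=\kappa x_{b(x)}$ with $\kappa=\sigma/(d+1)$, which has sensitivity at most $\sigma$.

If $i$ is an address site and $b(x)=j$, then
$$|\theta_j(x)-\theta_j(x^i)|=|\theta_i(x)-\theta_i(x^j)|=\kappa.$$
All log-odds lie in $[-1,1]$, where the logistic function has slope greater than $1/6$. Thus $\rho_{i,j}$ and $\rho_{j,i}$ are at least $\kappa/6$ for every address site $i$ and data site $j$. The spectral radius of $\rho$, and hence every matrix norm of $\rho$, is therefore at least
$$\frac{\sqrt{d2^d}}{6\Delta(d+1)}.$$
Finally, applying $P^{[i]}P^{[j]}$ and $P^{[j]}P^{[i]}$ to the function $x\mapsto x_j$ shows that these updates can commute only if $\rho_{i,j}=0$.

### 2.2 Example with hard constraints

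In [8, Section 2.1], $\alpha''$ is separated from $\alpha$ and $\alpha'$ using independent sets of a hypergraph, where a set $x$ has weight $\lambda^{|x|}$. Theorem 2 applies to that example.

**Observation 8** *For independent sets of a hypergraph of maximum degree $\Delta$, with edges of any sizes, heat-bath updates have $\beta\le\Delta\lambda/(1+\lambda)$ on the feasible configurations, with unit weights.*

Let $x$ and $y=x\cup\{i\}$ be independent. If $D_j(x,y)>0$, then $j$ is the unique vertex outside $y$ in some edge through $i$, and $D_j(x,y)=\lambda/(1+\lambda)$. There are at most $\Delta$ such vertices $j$.

The chain $\mathcal M$ is irreducible on independent sets, so Theorem 2 applies whenever $\lambda(\Delta-1)<1$.

### 2.3 Matrix norms

For two-spin heat-bath dynamics, Theorem 2 also recovers the bounds of [9, 11] up to a constant factor. Let $U$ be the $n\times n$ all-ones matrix.

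**Observation 9** *Suppose that there are two spins, that the updates are heat-bath on $\Omega^+$, and that $\|\rho\|\le\gamma<1$ in some submultiplicative norm. Then there are weights with $\beta\le(1+\gamma)/2$ and $W\le2\|U\|/(1-\gamma)$.*

Put $\lambda=(1+\gamma)/2$ and $w=\sum_{k\ge0}\lambda^{-k}\rho^k\mathbf 1$. Then $w\ge\mathbf 1$ and $\rho w\le\lambda w$, so $\beta\le\lambda$. The identity $U\rho^kU=(\mathbf 1^T\rho^k\mathbf 1)U$ gives $\mathbf 1^T\rho^k\mathbf 1\le\|U\|\gamma^k$, and summing over $k$ bounds $W$. The uniqueness hypothesis of Theorem 2 follows by path coupling in the $w$-weighted Hamming metric.

### 2.4 Example where the bounds are attained

**Observation 10** *For $0<a<1$ and even $n\ge32$, there is a two-spin heat-bath system with $\alpha''=\beta=a$ for which the variance bound of Theorem 4 is attained and*
$$\tau(\mathcal M_\to,1/2)\ge\frac{\log(n/32)}{4\log(1/a)}.$$
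*There is also a two-spin heat-bath system with $\alpha''=1$ whose scan is not ergodic.*

Take $n/2$ independent pairs of sites with spins $\pm1$, each pair having law $(1+ax_1x_2)/4$. Then $\alpha''=a$. Since $P_\to$ maps the function $x_1$ to $ax_2$, the variance bound is attained.

Start with all spins $+1$. After $t$ scans, the second spins of the pairs are independent with mean $a^{2t}$, whereas under $\pi$ they have mean 0. Compare their average with $a^{2t}/2$. By Hoeffding's inequality, the distance to $\pi$ is at least $1-2\exp(-na^{4t}/16)$, which exceeds $1/2$ while $na^{4t}\ge32$.

When $a=1$, each update copies the other spin of its pair, and the all-$(+1)$ configuration never changes.

## 3 Rapid mixing for heat-bath updates

Throughout this section the updates are heat-bath on $\Omega$. We write $\nu(f)=\sum_x\nu(x)f(x)$. A *$j$-line* is a set of the form $\{x\to^jc:c\in C\}$.

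### 3.1 Measuring the failure of detailed balance

For a distribution $\nu$ and $(x,y)\in S_j$, the net *current* from $x$ to $y$ is
$$J_j^\nu(x,y)=\nu(x)P^{[j]}(x,y)-\nu(y)P^{[j]}(y,x).$$
Define the *imbalance* at $j$ and the total imbalance by
$$N_j(\nu)=\frac12\sum_{(x,y)\in S_j}|J_j^\nu(x,y)|,\qquad N(\nu)=\sum_jw_jN_j(\nu).$$

**Lemma 11** *If $\nu$ is a distribution on $\Omega$, then $\mathrm{d_{TV}}(\nu,\nu P^{[j]})\le N_j(\nu)\le1$ and $N_j(\nu P^{[j]})=0$.*

**Proof.** The first inequality follows from $\nu(x)-\nu P^{[j]}(x)=\sum_yJ_j^\nu(x,y)$. The second holds because each of the two terms defining $J_j^\nu$ sums to 1 over $S_j$.

Let $\nu'=\nu P^{[j]}$, and let $F$ be a $j$-line that meets $\Omega$; on the other lines $\nu'$ vanishes. By (2), $\mu_j(x,\cdot)$ is the same distribution $p$ for all $x\in F\cap\Omega$. Hence
$$\nu'(x)=\nu(F)p(x_j)\qquad(x\in F).\tag{3}$$
It follows that $\nu'(x)P^{[j]}(x,y)=\nu(F)p(x_j)p(y_j)$ for all $x,y\in F$, both sides being zero if $x\notin\Omega$. This expression is symmetric in $x$ and $y$, so every current vanishes. □

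Taking $\nu=\pi$ in (3) shows that, on feasible configurations, $P^{[j]}$ resamples from the conditional distribution of $\pi$.

The next lemma is the main use of the heat-bath property. It says that, just after an update at $i$, the direction of the current at another site does not depend on the spin at $i$.

**Lemma 12** *Let $i\ne j$, let $\nu$ be a distribution on $\Omega$, and let $\nu'=\nu P^{[i]}$. There is a function $\chi:\Omega^+\times C\to\{-1,0,1\}$ such that, for all $x$ and $c$,*

*(a) $\chi(x,c)=-\chi(x\to^jc,\,x_j)$;*

*(b) $\chi(x,c)=\chi(y,c)$ whenever $(x,y)\in S_i$;*

*(c) $\chi(x,c)\,J_j^{\nu'}(x,x\to^jc)=|J_j^{\nu'}(x,x\to^jc)|$.*

**Proof.** Let $P_\ell^{[k]}$ be the update that resamples site $k$ from the conditional distribution of the positive distribution $\pi_\ell$ in (2). Put $\nu_\ell=\nu P_\ell^{[i]}$ and $h_\ell=\nu_\ell/\pi_\ell$. On each $i$-line $F$, the function $h_\ell$ takes the constant value $\nu(F)/\pi_\ell(F)$. So
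$$\chi_\ell(x,c)=\operatorname{sgn}\big(h_\ell(x)-h_\ell(x\to^jc)\big)$$
satisfies (a) and (b). For $x'=x\to^jc$, reversibility gives
$$\nu_\ell(x)P_\ell^{[j]}(x,x')-\nu_\ell(x')P_\ell^{[j]}(x',x)=\pi_\ell(x)P_\ell^{[j]}(x,x')\big(h_\ell(x)-h_\ell(x')\big).\tag{4}$$
Thus the left side of (4) has sign $\chi_\ell(x,c)$.

There are finitely many possible sign functions, so we may pass to a subsequence along which $\chi_\ell$ is a fixed function $\chi$. Since $\nu$ is supported on $\Omega$, we have $\nu_\ell\to\nu'$. Moreover,
$$\nu_\ell(x)P_\ell^{[j]}(x,x')\to\nu'(x)P^{[j]}(x,x').$$
For $x\in\Omega$ this follows from (2), and for $x\notin\Omega$ it holds because $\nu_\ell(x)\to\nu'(x)=0$. The left side of (4) therefore converges to $J_j^{\nu'}(x,x')$, which proves (c). □

### 3.2 The effect of one update and of one pass

**Lemma 13** *Let $\nu$ be a distribution on $\Omega$, and let $\nu'=\nu P^{[i]}$. There are numbers $e_j\ge0$, for $j\ne i$, such that*
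$$N_j(\nu')\le N_j(\nu)+e_j\qquad\text{and}\qquad\sum_{j\ne i}w_je_j\le\beta\,w_i\,\mathrm{d_{TV}}(\nu,\nu').$$

**Proof.** The signed measure $\xi=\nu-\nu'$ is supported on $\Omega$ and has total mass zero on every $i$-line. Let $\xi^+$ and $\xi^-$ be its positive and negative parts. For $x,y$ on an $i$-line $F$ with $\xi^+(F)>0$, put
$$\psi(x,y)=\frac{\xi^+(x)\,\xi^-(y)}{\xi^+(F)},$$
and put $\psi=0$ on all other pairs. The marginals of $\psi$ are $\xi^+$ and $\xi^-$. So $\psi$ is supported on $S_i\cap\Omega^2$, its total mass is $\mathrm{d_{TV}}(\nu,\nu')$, and every function $f$ satisfies
$$\nu'(f)-\nu(f)=\sum_{x,y}\psi(x,y)\big(f(y)-f(x)\big).\tag{5}$$
Define $e_j=\sum_{x,y}\psi(x,y)D_j(x,y)$. The same $\psi$ is used for every $j$, so the second assertion follows from the definition of $\beta$.

Now fix $j\ne i$, take $\chi$ from Lemma 12, and let
$$f(x)=\sum_c\mu_j(x,c)\chi(x,c).$$
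By (a), the involution $(x,c)\mapsto(x\to^jc,x_j)$ reverses the sign of $\chi$. Hence every distribution $\zeta$ satisfies
$$\zeta(f)=\frac12\sum_{x,c}\chi(x,c)\,J_j^\zeta(x,x\to^jc).$$
This gives $\nu(f)\le N_j(\nu)$ and, by (c), $\nu'(f)=N_j(\nu')$.

Property (a) also gives $\chi(x,x_j)=0$. Together with (b), this shows that for $(x,y)\in S_i$,
$$f(y)-f(x)=\sum_{c\ne x_j}\chi(x,c)\big(\mu_j(y,c)-\mu_j(x,c)\big)\le D_j(x,y).$$
By (5), $N_j(\nu')-N_j(\nu)\le\nu'(f)-\nu(f)\le e_j$. □

**Lemma 14** *Let $\nu_0$ be a distribution on $\Omega$, and let $\nu_k=\nu_{k-1}P^{[i_k]}$ for $1\le k\le L$. Put*
$$V=\sum_{k=1}^Lw_{i_k}\,\mathrm{d_{TV}}(\nu_{k-1},\nu_k).$$
*Whatever the value of $\beta$,*
$$N(\nu_L)\le N(\nu_0)-(1-\beta)V.\tag{6}$$
*If the sequence is a pass, then also*
$$N(\nu_L)\le\beta V.\tag{7}$$

**Proof.** Consider step $k$, and write $i=i_k$ and $d=\mathrm{d_{TV}}(\nu_{k-1},\nu_k)$. By Lemma 11, the term $w_iN_i$ falls from at least $w_id$ to zero. By Lemma 13, the other terms of $N$ together rise by at most $\beta w_id$. Summing over $k$ gives (6).

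For (7), let $e_j^{(k)}$ be the numbers that Lemma 13 gives at step $k$. The imbalance at $j$ is zero just after the last update of $j$. So $N_j(\nu_L)$ is at most the sum of $e_j^{(k)}$ over the later steps. Therefore
$$N(\nu_L)\le\sum_{k=1}^L\sum_{j\ne i_k}w_je_j^{(k)}\le\beta V.\qquad\square$$

**Corollary 15** *If $\beta\le1$, then every pass satisfies $N(\nu_L)\le\beta N(\nu_0)$.*

**Proof.** Add $\beta$ times (6) to $1-\beta$ times (7). □

### 3.3 Mixing time: proofs of Theorem 2, Theorem 1 and Corollary 3

Assume the hypotheses of Theorem 2. We first show that every distribution $\nu$ on $\Omega$ satisfies
$$\mathrm{d_{TV}}(\nu,\pi)\le\frac{N(\nu)}{1-\beta}.\tag{8}$$
Run the scan indefinitely from $\nu$. By (6), and because $w_j\ge1$, the variation distances between successive distributions sum to at most $N(\nu)/(1-\beta)$. The distributions therefore converge to a limit $\nu_\infty$ on $\Omega$ that lies within this distance of $\nu$.

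Corollary 15 and the continuity of $N$ give $N(\nu_\infty)=0$. By Lemma 11, every update preserves $\nu_\infty$. So $\nu_\infty$ is stationary for $\mathcal M$, and hence equals $\pi$. This proves (8).

By Lemma 11, the initial imbalance is at most $W$. By Corollary 15, after $t$ passes it is at most $W\beta^t$. Applying (8) proves Theorem 2.

For the other two statements we recall the path-coupling estimate [5]. Let
$$\mathrm{Lip}(f)=\max_i\max_{(x,y)\in S_i}|f(x)-f(y)|.$$
If $(x,y)\in S_i$ and the updates at $j$ are coupled maximally, then the expected Hamming distance afterwards is at most $1_{j\ne i}+\mathrm{d_{TV}}(\mu_j(x,\cdot),\mu_j(y,\cdot))$. Averaging over $j$ gives
$$\mathrm{Lip}(Pf)\le\Big(1-\frac{1-\alpha''}n\Big)\mathrm{Lip}(f).\tag{9}$$
Thus, when $\alpha''<1$, $P^tf$ converges to a constant for every $f$, and $\pi$ is the only stationary distribution of $\mathcal M$.

Take all weights equal to 1, so that $W=n$. With two spins we have $\beta\le\alpha''$, and in general $\beta\le2\alpha''$. Theorem 1 and Corollary 3 now follow from Theorem 2 and the inequality $b^t\le e^{-(1-b)t}$ for $0\le b<1$.

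### 3.4 Eigenvalues and variance: proof of Theorem 4

Restrict all matrices to $\Omega$, and let $\Pi$ be the matrix with every row equal to $\pi$. By Theorem 2, the entries of $(P_\to-\Pi)^t=P_\to^t-\Pi$ are $O(\beta^t)$. So $P_\to-\Pi$ has spectral radius at most $\beta$. Its spectrum is that of $P_\to$ with one copy of 1 replaced by 0, and the first assertion follows.

On $L^2(\pi)$, each $P^{[j]}$ is a conditional expectation and so is self-adjoint. The adjoint of $P_\to$ is therefore $P_\leftarrow=P^{[n]}\cdots P^{[1]}$. The self-adjoint operator $P_\leftarrow P_\to$ consists of two passes. By the argument just given, its eigenvalues on mean-zero functions are at most $\beta^2$. For $\pi(f)=0$ we conclude that
$$\mathrm{Var}_\pi(P_\to f)=\langle f,P_\leftarrow P_\to f\rangle_\pi\le\beta^2\,\mathrm{Var}_\pi(f).$$

### 3.5 Remarks on the method

Inequality (6) is modelled on a familiar fact about Gauss–Seidel iteration. For a column diagonally dominant system, relaxing one coordinate decreases the $\ell_1$ norm of the residual. The same accounting underlies the "push" algorithm for PageRank [1].

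In (7), the residual at a site is charged to the updates made since that site was last visited. This device appears in $L^2$, with a loss depending on the degree, in the proof of the detectability lemma [2] and in [3].

Configuration-dependent conditions on the change in single-site rates, similar in form to $\beta<1$, were used for random updates by Caputo, Münch and Salez [6]. What is added here is the choice of the total current as the residual, together with Lemmas 12 and 13, which control it with no loss in the degree.

## 4 A case with small $\alpha''$ where systematic scan mixes slowly

We prove Theorem 5. The construction contains a clock, whose correlations show how far the scan has advanced. A second group of sites keeps the clock running. Each site in that group is kept at $+1$ only when the clock shows that its turn has come. Only a small fraction of the group responds to the clock in any one context, but all of it responds in the course of a scan.

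### 4.1 The system

Let $m\ge3$ be odd and let $s\ge1$. Put $k=ms$ and $\delta=m^{-1/4}$. The spins are $\pm1$, and we use the same symbol for a site and its spin. There are $n=k(m+2)$ sites:
$$u_{a,r}\ \ (a\in[k],\,r\in[m]),\qquad v_a\ \ (a\in[k]),\qquad z_{r,b}\ \ (r\in[m],\,b\in[s]).$$
Under $\pi$, every $z$-site has spin $-1$, and the other spins are independent and uniform.

Let $\phi(x)$ be the fraction of the $k$ $z$-sites that have spin $+1$, and let $\mathrm{maj}_a(x)=\operatorname{sgn}\sum_ru_{a,r}$.

Let $Y$ be a sum of $m$ independent uniform signs, and put $\theta=\delta\,\mathrm E|Y|/m$. Since $\mathrm EY^2=m$ and $\mathrm EY^4\le3m^2$, Hölder's inequality gives $\mathrm E|Y|\ge\sqrt{m/3}$. Hence
$$\theta\ge\delta/\sqrt{3m}.\tag{10}$$

Define $A(x)\in\mathbb R^m$ by $A_r(x)=k^{-1}\sum_av_au_{a,r}$. Let $B^{(r)}\in\mathbb R^m$ have its first $r-1$ entries equal to 0 and the rest equal to $\theta$. Put
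$$g_r(x)=\max\Big\{0,\ \min\Big\{1,\ 2-\frac4\theta\|A(x)-B^{(r)}\|_\infty\Big\}\Big\}.$$
Thus $g_r(x)=1$ when $\|A(x)-B^{(r)}\|_\infty\le\theta/4$, and $g_r(x)=0$ when this distance is at least $\theta/2$. Distinct vectors $B^{(r)}$ are at distance $\theta$ from each other. So, in any configuration, at most one of the $g_r$ is non-zero.

The updates are as follows.

- Site $u_{a,r}$ receives a uniform spin.
- Site $v_a$ receives spin $c$ with probability $\frac12\big(1+c\,\delta\,\phi(x)\,\mathrm{maj}_a(x)\big)$.
- Site $z_{r,b}$ receives spin $+1$ with probability $\phi(x)g_r(x)$.

On feasible configurations $\phi=0$, so each update resamples from the conditional distribution of $\pi$. In particular, each update preserves $\pi$.

The scan begins with all the $v$-sites. Then, for $r=1,\dots,m$ in turn, it updates $z_{r,1},\dots,z_{r,s}$ and then $u_{1,r},\dots,u_{k,r}$.

### 4.2 An upper bound on $\alpha''$

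Changing a $z$-site changes $\phi$ by $1/k$ and leaves every $g_r$ and $\mathrm{maj}_a$ unchanged. Its total influence on the $v$-sites is $\delta/2$. Its total influence on the $z$-sites, including itself, is
$$\frac sk\sum_rg_r(x)\le\frac1m\le\delta.$$

Changing a $u$-site or a $v$-site leaves $\phi$ unchanged. It affects the update of at most one $v$-site, by at most $\delta$. It moves $A$ by $2/k$ in the maximum norm, so it changes each $g_r$ by at most $8/(k\theta)$. At most two of the $g_r$ change at all. By (10), its total influence on the $z$-sites is at most
$$\frac{16s}{k\theta}=\frac{16}{m\theta}\le16\sqrt3\,\delta<28\delta.$$

No site influences a $u$-site. Hence $\alpha''\le29\,m^{-1/4}$, which is at most $\eta$ for a suitable fixed $m$.

### 4.3 A lower bound on the mixing time

Start with all $z$-spins and $v$-spins equal to $+1$, and with independent uniform $u$-spins. Consider an auxiliary process that follows the same rules, except that the $z$-spins are held at $+1$.

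In the auxiliary process $\phi=1$ throughout, and the $u$-spins are independent and uniform at the start of every scan. Consider the moment, in any scan, at which the sites $z_{r,\cdot}$ are reached. The $k$ rows $(v_a,u_{a,1},\dots,u_{a,m})$ are then independent.

For $r'<r$, the spin $u_{a,r'}$ has been resampled since $v_a$ was chosen, so $\mathrm E[v_au_{a,r'}]=0$. For $r'\ge r$ it has not, and by symmetry
$$\mathrm E[v_au_{a,r'}]=\delta\,\mathrm E|Y|/m=\theta.$$
Thus $\mathrm EA=B^{(r)}$. Hoeffding's inequality and a union bound over the coordinates give
$$\Pr(g_r\ne1)\le2m\exp(-k\theta^2/32).$$

Couple the true scan with the auxiliary process by using the same random choices at the $u$-sites and $v$-sites. The two agree for as long as $g_r=1$ whenever the sites $z_{r,\cdot}$ are reached, because those sites then receive $+1$ with probability 1. So, after $T$ scans, all $z$-spins are still $+1$ with probability at least
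$$1-2m^2T\exp(-k\theta^2/32).$$
This event has probability zero under $\pi$.

Take $T=\lfloor\exp(k\theta^2/32)/(8m^2)\rfloor$. By averaging, some fixed starting configuration, with all $z$-spins $+1$, is at distance at least $3/4$ from $\pi$ after $T$ scans. The distance to $\pi$ is non-increasing in time, so (10) gives
$$\tau(\mathcal M_\to,1/2)\ge\frac1{8m^2}\exp\left(\frac{n}{96\,m^{3/2}(m+2)}\right).$$
Keeping $m$ fixed and letting $s$ grow proves Theorem 5.

**Remark.** These updates are heat-bath on the feasible configurations, from which the scan mixes in one step. The example shows that the restriction $x\in\Omega$ in Theorem 1 is needed, even though random updates mix rapidly from every configuration by (9).

## 5 Many spins and $\alpha''<1$

We prove Theorem 6. Let $\Omega$ be the set of feasible configurations, and take unit weights, so that $\beta\le2\alpha''<2$. Corollary 15 may no longer apply, but (7) still holds. We combine it with a substitute for (8) and with the decrease of relative entropy.

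**Lemma 16** *If $\alpha''<1$, then every distribution $\nu$ satisfies $\mathrm{d_{TV}}(\nu,\pi)\le N(\nu)/(1-\alpha'')$.*

**Proof.** For every function $g$,
$$(\nu-\nu P^{[j]})(g)=\frac12\sum_{(x,y)\in S_j}J_j^\nu(x,y)\big(g(x)-g(y)\big)\le N_j(\nu)\,\mathrm{Lip}(g).$$
Let $f$ be the indicator of a set of configurations, so that $\mathrm{Lip}(f)\le1$. By (9), $P^tf\to\pi(f)$, and
$$\nu(f)-\pi(f)=\sum_{t\ge0}(\nu-\nu P)(P^tf)\le\frac{N(\nu)}n\sum_{t\ge0}\Big(1-\frac{1-\alpha''}n\Big)^t=\frac{N(\nu)}{1-\alpha''}.\qquad\square$$

For a distribution $\nu$ on $\Omega$, let $H(\nu)=\sum_x\nu(x)\log(\nu(x)/\pi(x))$. Let $\nu'=\nu P^{[i]}$. By (3), $\nu'/\pi$ is constant on the feasible part of each $i$-line. Also, $\nu$ and $\nu'$ give each such line the same mass. Therefore, using Pinsker's inequality,
$$H(\nu)-H(\nu')=\sum_x\nu(x)\log\frac{\nu(x)}{\nu'(x)}\ge2\,\mathrm{d_{TV}}(\nu,\nu')^2.$$

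Start the scan at a feasible $x$. Let $H_t$ and $d_t$ be the relative entropy and the distance to $\pi$ after $t$ scans, and let $V_t$ be the quantity $V$ of Lemma 14 for the $t$-th scan. The Cauchy–Schwarz inequality gives $V_t^2\le n(H_{t-1}-H_t)/2$. By Lemma 16 and (7),
$$d_t^2\le\frac{4V_t^2}{(1-\alpha'')^2}\le\frac{2n\,(H_{t-1}-H_t)}{(1-\alpha'')^2}.$$
Now $d_t$ is non-increasing, $H_t\ge0$, and $H_0\le\log(1/\pi_{\min})$. Summing over $1\le t\le T$ gives
$$T\,d_T^2\le\frac{2n\log(1/\pi_{\min})}{(1-\alpha'')^2}.$$
So $d_T\le1/4$ from every feasible start when $T=\lceil32n(1-\alpha'')^{-2}\log(1/\pi_{\min})\rceil$. By the standard submultiplicativity of distance to equilibrium [7, Chapter 4], the distance after $rT$ scans is at most $2^{-r}$. This proves Theorem 6.
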